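# Minimax Regret in Factored MDPs without Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of episodic factored Markov decision processes (FMDPs) up to logarithmic factors. Suppose there are $n$ transition factors, each taking at most $\Gamma$ values and having a scope with at most $J$ values. Under mild conditions on these parameters, the minimax regret over $T$ steps with horizon $H$ is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{nJHT\,\min\{\Gamma,n\}}\Big\}\Big)$$
for every $T$. The notation does not hide the logarithm of the number of states, which is at least of order $n$. For bounded $\Gamma$, this improves the upper bound of Chen et al. (2021) by a factor of $\sqrt n$. For $\Gamma\ge n$, it improves the lower bound of Rosenberg & Mansour (2021) by the same factor. As special cases we obtain regret $\tilde O(\sqrt{HSAT})$ for time-homogeneous tabular MDPs with no burn-in term, and a sharper bound for RL with knapsack constraints.

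## 1 Introduction

An agent learning in an unknown Markov decision process (MDP) must explore, and the cost of exploring is measured by its regret. With $S$ states, $A$ actions and horizon $H$, the optimal regret over $T$ steps is of order $\sqrt{HSAT}$ for large $T$ (Azar et al., 2017). This is of little use when the state has $n$ components, since $S$ is then exponential in $n$.

In a factored MDP, each component of the next state depends only on a small part of the current state and action, called its scope. Suppose every scope takes at most $J$ values. The best known regret bound, due to Chen et al. (2021), has leading term $\sqrt{nJHT\log(nTSA/\delta)\log T}$. They asked whether the dependence on $n$ is tight. Rosenberg & Mansour (2021) gave a lower bound that matches it when $\log(SA)$ is counted as a logarithmic factor.

Two problems remain. First, $\log S\ge n\log 2$, so the upper bound is at least $n\sqrt{JHT}$, while the lower bound is about $\sqrt{nJHT}$. Second, the upper bound omits terms that become negligible only after a polynomial burn-in period. Even for one factor, the best bound we know of contains an additive $HS^2A$ (Zhang et al., 2021).

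We resolve both problems. Our results are the following.

1. We prove a regret bound whose transition term is $\tilde O\big(\sqrt{HT\sum_iX_i^P\min\{|\mathcal S_i|,\log SA\}}\big)$, where $X_i^P$ is the size of the $i$-th scope and $\mathcal S_i$ is the $i$-th state component. The transitions contribute no burn-in term.
2. We prove a matching lower bound. It shows that the factor $\log(SA)$ is necessary when components take many values, so that the rate $\sqrt{nJHT}$ is not attainable in general.
3. For RL with $d$ knapsack constraints, we improve the bound of Chen et al. (2021) by a factor of $\sqrt d$.

The improved leading term is attained by value iteration. Removing the burn-in for components with many values uses a planner that is not computationally efficient.

## 2 Preliminaries

An episodic MDP has finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, a horizon $H$, a transition kernel $\mathbb P$, and rewards in $[0,1]$ with mean $\bar R$. Neither $\mathbb P$ nor $\bar R$ depends on the step. We write $V_h^*,Q_h^*$ for the optimal value functions and $\pi^*$ for an optimal deterministic Markov policy.

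The agent plays $K$ episodes, and $T=KH$. The initial states $s_{k,1}$ form an arbitrary sequence fixed in advance. On seeing $s_{k,1}$, the agent chooses a policy $\pi_k$, which may be randomized and may use the history of the episode. With $V_1^{\pi_k}$ denoting its expected return,
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big].$$

### 2.1 Factored MDPs

We use the model of Osband & Van Roy (2014), normalized as in Chen et al. (2021). Let $\mathcal X=\mathcal S\times\mathcal A=\mathcal X_1\times\dots\times\mathcal X_d$ and $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$. For $Z\subseteq[d]$, let $x[Z]\in\mathcal X[Z]$ be the restriction of $x$ to $Z$.

**Definition 1.** The MDP is *factored*, with known scopes $Z_1^P,\dots,Z_n^P$ and $Z_1^R,\dots,Z_m^R$, if the following holds. At each pair $x$, the agent observes independent draws $s'[i]\sim\mathbb P_i(\cdot\mid x[Z_i^P])$ for $i\le n$ and $r_i\sim R_i(x[Z_i^R])$ for $i\le m$, with $r_i\in[0,1]$. The next state is $s'$ and the reward is $\frac1m\sum_ir_i$.

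A *row* is a factor together with a value of its scope, so each row is one unknown distribution. Put $X_i^P=|\mathcal X[Z_i^P]|$ and $X_i^R=|\mathcal X[Z_i^R]|$. The total number of rows is $X=\sum_iX_i^P+\sum_iX_i^R$. For $\delta\in(0,1)$, define
$$\iota=\lceil100\log(2XT/\delta)\rceil,\quad L=\log(SA),\quad \kappa_i=\min\{|\mathcal S_i|,\,L+\iota\},\quad D=\sum_{i=1}^nX_i^P\kappa_i .$$
The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Theta$ hide powers of $\iota$ only.

## 3 Related Work

**Exploration in tabular MDPs.** Azar et al. (2017) obtained the optimal leading term, and Zhang et al. (2021) proved the bound $\tilde O(\sqrt{HSAT}+HS^2A)$. Zhang et al. (2024) removed the burn-in when every step has its own kernel. We borrow their doubling blocks and their union bound over the times at which blocks are completed. Their analysis uses independence between the samples of different steps, which fails for a shared kernel. For that case, Zhou et al. (2026) give a bound with no $\log H$ and ask whether its burn-in can be removed. Our bound does contain $\log H$.

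**Factored MDPs.** Osband & Van Roy (2014) proved regret $\tilde O(nH\sqrt{\Gamma JT})$. Tian et al. (2020) removed a factor of $\sqrt{H\Gamma}$, and Chen et al. (2021) removed a further $\sqrt n$, but both bounds contain $\sqrt{\log(SA)}$. All three are therefore at least linear in $n$, even for binary components. Xu & Tewari (2020) and Talebi et al. (2021) treat average reward, and Lu et al. (2024) treat generative models. Revealing the next state one component at a time, as we do, is the idea behind the variance decomposition of Chen et al. (2021). Our lower bound follows Rosenberg & Mansour (2021) in activating one factor at a time and collecting its output through a tree.

**Bayesian arguments and data reuse.** Our planner combines three known devices:

- minimax duality between Bayesian and worst-case guarantees (see Lattimore & Szepesvári, 2019);
- the Markov projection of a policy (Derman & Strauch, 1966);
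- the telescoping of information used in correlation rounding (Raghavendra & Tan, 2012).

Our treatment of adaptively collected data is related to generalization from short descriptions (Dwork et al., 2015) and from subsampling (Blanc, 2023). It uses a two-point hypercontractive inequality in the style of Bonami (1970).

## 4 Main Results

Burn-in terms arise because a value function computed from data is correlated with that data. The usual remedy is to estimate every row accurately in all directions, which costs about $|\mathcal S_i|$ samples per row. For large $|\mathcal S_i|$, we instead show the planner a random part of the data and require it to do well when the rest is replayed to it.

### 4.1 The Replay Game

Let $I_0=\{i:|\mathcal S_i|>L+\iota\}$, and fix any $I\subseteq I_0$. Set $\eta=\iota\sqrt{D/K}$. We assume $\eta\le1/4$, since otherwise every algorithm has regret at most $T\le4\iota\sqrt{HTD}$.

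Cut the successive observations of each row into disjoint *blocks* of sizes $4\iota,8\iota,16\iota,\dots$. A block $b$ has size $N_b$, true law $p_b$ and empirical law $\hat p_b$. In episode $k$, the *active* block of a row is the last one completed before that episode.

For a reward row, let $\tilde R_i$ be the smaller of $1$ and the mean of its active block plus $\sqrt{\iota/N_b}$. If there is no active block, let $\tilde R_i=1$. Put $\tilde R=\frac1m\sum_i\tilde R_i$. For a block of transition factor $i$, put
$$\beta_b=\min\Big\{1,\frac{256\,\iota\kappa_i}{\eta N_b}\Big\}.$$
Blocks of factors in $I$ are called *deck blocks*.

**Definition 2** (Game of episode $k$). Independently for each active deck block $b$, draw an ordered *deck* of $u_b=N_b/4$ entries without replacement, and draw $U_b$ uniformly from $\{0,\dots,u_b\}$. The player sees the *hand* $M_b$, which is the multiset of the values of the first $U_b$ cards. Play starts at the node $(1,s_{k,1})$.

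1. At node $(h,s)$, the player chooses $a$ and moves to node $(h,x)$, where $x=(s,a)$.
2. With probability $1/(H-h+1)$, the game *stops*.
3. Otherwise, for $i=1,\dots,n$, the node $y=(h,x,s'[1{:}i-1])$ makes a *request* to the active block $b$ of the row $(i,x[Z_i^P])$.
   - With probability $\beta_b$, the game *aborts*. It always aborts if the row has no active block.
   - Failing that, if $b$ is a deck block and $|M_b|=u_b$, the game *overflows*.
   - Failing both, the request receives an *answer* $s'[i]$. If $b$ is a deck block, the answer is added to $M_b$.
4. Play continues at node $(h+1,s')$.

A stop, an abort or an overflow ends the game. In the **live** game, answers are fresh draws from $p_b$. In the **replay** game, a deck block answers with the next card of its deck, and any other block answers with a fresh draw from $\hat p_b$.

The stopping step is uniform on $[H]$, so a terminal payment of $\bar R(x)$ represents the return divided by $H$. Aborts will pay more than any reward, and they take the place of an exploration bonus, as in R-max (Brafman & Tennenholtz, 2002).

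### 4.2 Planning from a Random Hand

Let $W$ denote the contents of the deck blocks. For a strategy $\sigma$, let $\mathcal V(\sigma,W)$ and $\mathcal V'(\sigma,W)$ be its expected payoffs in the replay game under the following two rules.

| | stop at $x$ | abort | overflow |
|---|---|---|---|
| $\mathcal V$ | $\tilde R(x)$ | $3$ | $-1$ |
| $\mathcal V'$ | $\tilde R(x)$ | $2$ | $1$ |

**Theorem 1.** *There is a randomized strategy $\sigma$, not depending on $W$, such that for all $W$ and all deterministic Markov policies $\pi$,*
$$\mathcal V'(\pi,W)\le\mathcal V(\sigma,W)+10\eta .$$

Thus a player who sees only its hand competes with a policy chosen with full knowledge of $W$, however large the sets $\mathcal S_i$ are. The reason is that such a policy's current node carries only $O(L+\iota)$ bits. Since the hand has random size and is unordered, these bits say little about the next card. The proof is in Appendix C.

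### 4.3 Algorithm

**Algorithm 1** (FMDP-Replay). The inputs are $K$, $\delta$ and $I\subseteq I_0$. In each episode $k$:

1. Determine the active blocks, the rewards $\tilde R$ and the probabilities $\beta_b$.
2. Choose $\sigma_k$ to minimize $\max_{W,\pi}[\mathcal V'(\pi,W)-\mathcal V(\sigma,W)]$, breaking ties by a fixed rule. Here $W$ ranges over all possible contents, so this step does not read the deck blocks.
3. Deal the hands from the actual active blocks.
4. Act in the environment according to $\sigma_k$, updating the hands, as though no stop or abort ever occurred. After an overflow, play a fixed action.
5. Append all observations of the episode to their rows.

Steps 3 and 4 define $\pi_k$. Step 2 is a finite zero-sum game, whose size is very large in general. If $I=\emptyset$, there are no hands, and step 2 just maximizes $\mathcal V$ by backward induction. This takes $O(nHS^2A)$ time and gives a deterministic Markov policy.

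### 4.4 Regret

Write $\rho=\frac1m\sum_{i=1}^m\sqrt{\iota X_i^RT}$.

**Theorem 2.** *For every $K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le C\Big(\iota\sqrt{HTD}+\rho+\iota^4H\Big(X+\sum_{i\notin I}X_i^P|\mathcal S_i|\Big)\Big).\tag{1}$$
*In particular, for $I=I_0$,*
$$\mathrm{Reg}(K)\le C\Big(\iota^3\sqrt{HTD}+\rho+\iota^4H\sum_{i=1}^mX_i^R\Big).\tag{2}$$
*For $I=\emptyset$, bound (1) also holds when the initial states are chosen adaptively.*

The proof is in Appendix D. Up to powers of $\iota$, the leading term of Chen et al. (2021) is $\sqrt{HTL\sum_iX_i^P}+\rho$. Theorem 2 replaces $L$ by $\min\{|\mathcal S_i|,L\}$ in each factor. For components of bounded size, this gains a factor of order at least $\sqrt n$. In that case $I_0$ is empty once $n$ is large, so (2) is attained by value iteration.

Taking $n=m=1$ gives the following. The last term of (2) is absorbed when $K\ge SA$, and the claim is trivial otherwise.

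**Corollary 2.1.** *In a time-homogeneous tabular MDP, Algorithm 1 with $I=I_0$ has regret $\tilde O(\sqrt{HSAT})$ with probability at least $1-\delta$, for every $K\ge1$.*

### 4.5 Lower Bound

Let $\mathcal M(n,J,\Gamma,H)$ be the class of FMDPs with horizon $H$, at most $n$ transition factors, at most $n$ reward factors, $X_i^P,X_i^R\le J$, $|\mathcal S_i|\le\Gamma$ and $A\le J^{2n}$. The last condition holds once action components that lie in no scope are dropped.

**Theorem 3.** *Suppose $J\ge8$, $2\le\Gamma\le J$, $n\ge32\log_2J$ and $H\ge4\log_2n$. For every $K$ and every algorithm, there are an FMDP in $\mathcal M(n,J,\Gamma,H)$ and a sequence of initial states for which*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\min\Big\{T,\sqrt{nJHT\min\{\Gamma,n\}}\Big\}.$$

The proof is in Appendix E.

**Corollary 3.1.** *Under the same conditions, the minimax expected regret over $\mathcal M(n,J,\Gamma,H)$ is $\tilde\Theta\big(\min\{T,\sqrt{nJHT\min\{\Gamma,n\}}\}\big)$ for every $K$. The hidden factors are powers of $\log(nJT)$.*

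*Proof.* Apply (2) with $\delta=1/(2T)$. In this class $L\le3n\log J$, so $D=\tilde O(nJ\min\{\Gamma,n\})$. If $K\ge nJ$, then $H\sum_iX_i^R\le\sqrt{nJHT}$. If $K<nJ$, the minimum equals $T$. ∎

## 5 RL with Knapsack Constraints

In this model of Chen et al. (2021), each step of a tabular MDP also incurs $d$ nonnegative random costs with finite support. The episode ends when any cumulative cost exceeds its budget. Budgets are at most $B$, and all costs and budgets are multiples of $1/\mu$. Given $(s,a)$, the reward is independent of the next state and the costs. Chen et al. prove regret $O\big(\sqrt{dHSAT(\log(SAT)+d\log(B\mu))}\big)$ for large $T$.

**Theorem 4.** *For every $K$, there is an algorithm whose regret is $\tilde O\big(\sqrt{HSAT\,(1+d\log(1+B\mu))}\big)$ with probability at least $1-\delta$.*

*Proof.* Augment the state with the remaining budgets, and add a terminal state. Then $L\le\log(2SA)+d\log(1+B\mu)$. Use one transition factor, whose row $(s,a)$ returns the next state together with the cost vector, and one reward factor. The terminal state gets a dummy row of each kind, so $X\le2SA+2$.

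The rows are known functions of the augmented state-action pair. The next augmented state is a known function of that pair and the answer, and there are at most $He^L$ request nodes. The proof of Theorem 2 uses nothing more about the structure, so (2) holds. Its last term is absorbed as in Corollary 2.1. ∎

## 6 Conclusion

In the worst case, a transition row of an FMDP contributes $\min\{|\mathcal S_i|,\log(SA)\}$ to the effective dimension of the problem, and this holds at every sample size. Our algorithm attains this rate, and our lower bound shows that both terms of the minimum are needed.

We do not know whether the burn-in can be removed in time polynomial in $S$, $A$ and $T$, or against adaptively chosen initial states. We have also made no attempt to optimize the powers of $\iota$ or the additive reward term in (2).

## A Notations

**Tapes.** Give each row an independent tape of i.i.d. samples, and let its $j$-th visit read the $j$-th entry. Every block then has contents, whether or not it is ever completed. Only blocks of size at most $T$ matter. Each row has at most $\iota$ of these, of total size at most $2T$. There are at most $nHS^2A\le XTe^{2L}$ request nodes.

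**Normalized values.** Define $v\in[0,1]$ on nodes by
$$v(h,s)=\frac{V_h^*(s)}{H-h+1},\qquad v(h,x)=\frac{Q_h^*(x)}{H-h+1},\qquad v(y)=\frac{\mathbb E[V^*_{h+1}(s')\mid x,s'[1{:}i-1]]}{H-h}.$$
A stop at $x$ sets $v=\bar R(x)$. Aborts and overflows leave $v$ unchanged. By the Bellman equations:

- an action lowers $v$ by a *gap* in $[0,1]$;
- the stopping coin changes $v$ by an amount with mean zero;
- an answer $w$ at $y$ changes $v$ by $\xi_y(w)$, where $|\xi_y|\le1$ and $p_b\xi_y=0$.

Here and below, $q\xi$ means $\sum_wq(w)\xi(w)$.

**Outcome functions.** Let $G$ be the sum of the gaps in a game. Define two functions with values in $[0,1]$.

| | stop at $x$ | abort | overflow |
|---|---|---|---|
| $\phi$ | $(\tilde R(x)-\bar R(x))^+$ | $1$ | $0$ |
| $\psi$ | $\min\{1,G\}$ | $1$ | $1$ |

Let $\mathrm{Live}(f)$ and $\mathrm{Rep}(f)$ be the sums over $k\le K$ of the expectations of $f$ under $\sigma_k$ in the live and replay games. The active blocks and their contents are held fixed in these expectations. Given the past, the live game of episode $k$ is the true episode with independent stop and abort coins added.

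**Accuracy.** A distribution $q$ is *$\epsilon$-accurate* for $\xi$ if $|q\xi|\le\sqrt{\epsilon\,q\xi^2}+\epsilon$.

**Lemma A.1.**

*(a) If $q$ is $\epsilon$-accurate for $\xi$, $|a|\le2$ and $0<\theta\le1$, then $q(a\xi-\theta\xi^2)\le3\epsilon/\theta$.*

*(b) If $p\xi=0$ and $|\xi|\le4$, then $q$ is $4\,\mathrm{KL}(q\|p)$-accurate for $\xi$.*

*Proof.* Part (a) follows from $2\sqrt{\epsilon z}-\theta z\le\epsilon/\theta$. For (b), let $\mathsf h=\|\sqrt q-\sqrt p\|_2$, so that $\mathsf h^2\le\mathrm{KL}(q\|p)$. By Cauchy–Schwarz and the triangle inequality,
$$|q\xi|=|(q-p)\xi|\le\mathsf h\,\|(\sqrt q+\sqrt p)\xi\|_2\le\mathsf h\big(2\sqrt{q\xi^2}+4\mathsf h\big).\qquad∎$$

## B High Probability Events

For a block of transition factor $i$, put $\epsilon_b=8\iota\kappa_i/N_b$.

**Lemma B.1.** *With probability at least $1-\delta/2$, all of the following hold.*

*(a) The mean of every reward block is within $\sqrt{\iota/N_b}$ of its expectation. Hence $\tilde R\ge\bar R$.*

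*(b) For every block of a transition factor $i\notin I$, we have $\mathrm{KL}(\hat p_b\|p_b)\le2\iota|\mathcal S_i|/N_b$. Moreover, $\hat p_b$ is $\epsilon_b$-accurate for $\xi_y$ at every request node $y$ of its row.*

*(c) Put every deck block in uniformly random order. Then, with conditional probability at least $1-1/(XT)$ given the tapes, the following holds for all deck blocks $b$, all $t\le u_b$ and all request nodes $y$ of the row of $b$: the empirical law of the last $N_b-t$ entries is $\epsilon_b$-accurate for $\xi_y$.*

*(d) $\mathrm{Live}(\text{number of requests to }b)\le\iota N_b$ for every transition block $b$.*

*(e) $\mathrm{Live}(\phi)\le C(\eta K+\rho/H+\iota X)$.*

*Proof.* Part (a) is Hoeffding's inequality. By the method of types, the KL bound in (b) fails for a given block with probability at most $(N_b+1)^{|\mathcal S_i|}e^{-2\iota|\mathcal S_i|}\le e^{-\iota}$. When $\kappa_i=|\mathcal S_i|$, the KL bound gives accuracy by Lemma A.1(b).

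Now suppose $\kappa_i=L+\iota$. Let $q$ be the empirical law of $N\ge3N_b/4$ independent draws from $p_b$. By Bernstein's inequality and the lower tail bound for nonnegative variables, with probability at least $1-3e^{-\ell}$,
$$|q\xi_y|\le\sqrt{2\ell\,p_b\xi_y^2/N}+\ell/N,\qquad p_b\xi_y^2\le2q\xi_y^2+2\ell/N .$$
In that case $q$ is $(4\ell/N)$-accurate. Take $\ell=2L+\iota$, for which $4\ell/N\le\epsilon_b$. A union bound over $(y,b,t)$ gives failure probability at most $6XT^2e^{-\iota}$. This completes (b), and (c) follows by Markov's inequality.

For (d) and (e), we use the following fact about adapted variables $Z_k\in[0,1]$. With probability at least $1-e^{-\iota/4}$,
$$\sum_k\mathbb E[Z_k\mid\text{past}]\le2\sum_kZ_k+\iota/2.\tag{3}$$
It follows from $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and Markov's inequality.

Let $\nu_{k,b}$ be the number of visits to the row of $b$ in episode $k$ if $b$ is active then, and $0$ otherwise. Apart from the last episode in which $b$ is active, these counts sum to less than $2N_b$. Similarly, apart from one episode, a row is visited fewer than $4\iota$ times while it has no active block.

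Given the true trajectory, the live game makes at most $\min\{\nu_{k,b},1/\beta_b\}\le\min\{\nu_{k,b},N_b\}$ requests to $b$ in expectation. Apply (3) to $Z_k=\min\{\nu_{k,b}/N_b,1\}$, whose sum is at most $3$. This gives (d).

For (e), let $Z_k$ be the conditional expectation of $\phi$ given the true trajectory. The aborts contribute to $\sum_kZ_k$ at most
$$\sum_b(2N_b\beta_b+1)+(4\iota+1)X\le C(\iota^2D/\eta+\iota X)=C(\eta K+\iota X).$$
By (a), a reward row visited $N$ times in total accumulates error $\tilde R_i-\bar R_i$ at most
$$4\iota+H+\sum_{b:\,N_b\le N}(2N_b+H)\,2\sqrt{\iota/N_b}\le C(\sqrt{\iota N}+\iota+H).$$
Each step is the stopping step with probability at most $1/H$. By Cauchy–Schwarz over the rows of each reward factor, the stops therefore contribute at most $C(\rho/H+\iota X)$. Now (3) gives (e).

By the choice of $\iota$, all the failure probabilities sum to less than $\delta/2$. ∎

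## C Proof of Theorem 1

### C.1 Information about the Next Card

For laws $\mathsf Q\ll\mathsf P$, write $\mathrm{KL}(Y\mid Z)$ for $\mathbb E_{\mathsf Q}\,\mathrm{KL}(\mathsf Q_{Y|Z}\,\|\,\mathsf P_{Y|Z})$, and $\mathrm{KL}(Y)$ when there is no conditioning.

**Lemma C.1.** *Under $\mathsf P$, let $c_1,\dots,c_u$ take finitely many values and be exchangeable given a variable $\Omega$. Let $Z$ be a function of $\Omega$, and let $M_t$ be the multiset $\{c_1,\dots,c_t\}$. Let $E$ be an event of positive probability determined by $(\Omega,c_1,\dots,c_r)$, and let $\mathsf Q=\mathsf P(\cdot\mid E)$. Then*
$$\sum_{t=r}^{u-1}\mathrm{KL}(c_{t+1}\mid Z,M_t)\le(2+\log u)\log\frac{u+1}{\mathsf P(E)}.$$

*Proof.* Every marginal or conditional divergence between $\mathsf Q$ and $\mathsf P$ is at most $\log(1/\mathsf P(E))$. The pairs $(M_t,c_{t+1})$ and $(M_{t+1},c_{t+1})$ determine each other. The chain rule therefore gives
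$$\mathrm{KL}(c_{t+1}\mid Z,M_t)=\mathrm{KL}(Z,M_{t+1})-\mathrm{KL}(Z,M_t)+\mathrm{KL}(c_{t+1}\mid Z,M_{t+1}).\tag{4}$$
The differences telescope to at most $\log(1/\mathsf P(E))$. It remains to bound the last term.

Generate $c_1,\dots,c_{t+1}$ by applying an independent uniform permutation to a sorted list of $M_{t+1}$. Let $\Sigma\subseteq[t+1]$ be the set of list positions sent to the places $r+1,\dots,t+1$. Put $a=t+1-r$ and $\alpha=a/(t+1)$. Condition on $(Z,M_{t+1})$, and let $\mu_j=\mathsf Q(j\in\Sigma)$, so that $\sum_j\mu_j=a$.

The event $E$ ignores the order of the cards after the $r$-th. So position $j$ is sent to place $t+1$ with probability $\mu_j/a$ under $\mathsf Q$, and with probability $1/(t+1)$ under $\mathsf P$. By data processing, the divergence of $c_{t+1}$ is at most $\frac1a\sum_j\mu_j\log(\mu_j/\alpha)$. Moreover,
$$\sum_j\mu_j\log\frac{\mu_j}\alpha\le\sum_j\mathrm{KL}\big(\mathrm{Ber}(\mu_j)\|\mathrm{Ber}(\alpha)\big)\le\mathrm{KL}\big(\mathsf Q_\Sigma\|\mathrm{Ber}(\alpha)^{\otimes(t+1)}\big)\le\mathrm{KL}(\mathsf Q_\Sigma\|\mathsf P_\Sigma)+\log(t+2).$$
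The first step is the log-sum inequality applied to the numbers $1-\mu_j$. The second is subadditivity of entropy. The third holds because $\mathsf P_\Sigma$ is the product law conditioned on $|\Sigma|=a$, and $a$ is a mode of the binomial law.

Averaging over $(Z,M_{t+1})$ bounds the last term of (4) by $\frac1{t+1-r}\log\frac{u+1}{\mathsf P(E)}$. Summing over $t$ proves the lemma. ∎

### C.2 Proof of Theorem 1

There are finitely many deterministic strategies and finitely many pairs $(W,\pi)$. By the minimax theorem, it suffices to find, for each prior on $(W,\pi)$, a strategy that satisfies the inequality on average. Fix a prior. Call the replay game played by the random policy $\pi$ the *expert run*.

**Step 1: the strategy.** Let $M=(M_b)_b$ be the current hands. Define $\sigma(a\mid h,s,M)$ as the conditional probability that the expert plays $a$, given that it reaches $(h,s)$ with hands $M$. If that event is null, choose $\sigma$ arbitrarily there.

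Write $c_{b,1},c_{b,2},\dots$ for the cards of deck $b$. For a vector $t=(t_b)$, let $M^t$ be the hands formed by the first $t_b$ cards of each deck. Let $\bar q_{b,M}$ be the law of $c_{b,t_b+1}$ given $M^t=M$.

When $\sigma$ plays, its history depends only on the revealed cards and on independent coins. The decks are separately exchangeable. Given the history, the next card of deck $b$ therefore has law exactly $\bar q_{b,M}$. So under the prior, the pair (node, hands) is a Markov chain. Let $F\in[-1,3]$ be its value function for the payoff rule of $\mathcal V$. The initial value of $F$ has mean $\mathbb E\,\mathcal V(\sigma,W)$.

**Step 2: evaluating $F$ along the expert run.** In the expert run, condition each move on the current node and hands only. Actions then have law $\sigma$. The coins, and the answers from non-deck blocks, also have the same laws as in the chain. At all these moves, the concave potential $F-\eta F^2$ does not increase in expectation.

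At an answer from deck $b$ at node $y$, the expert's next card has some conditional law $q_{y,M}$. The potential changes by $(1-2\eta F)\xi-\eta\xi^2$, where $\xi$ is the change in $F$. We have $\bar q_{b,M}\xi=0$ and $|\xi|\le4$. By Lemma A.1, the expected change is at most $\frac{12}\eta\mathrm{KL}(q_{y,M}\|\bar q_{b,M})$. Blocks with $\beta_b=1$ never answer. Since $0\le F^2\le9$,
$$\mathbb E\,\mathcal V(\pi,W)\le\mathbb E\,\mathcal V(\sigma,W)+9\eta+\frac{12}\eta\sum_{b:\,\beta_b<1}e_b,\tag{5}$$
where the sum is over active deck blocks and
$$e_b=\sum_y\mathbb E\big[\mathbf 1\{\text{the expert reaches }y,\ |M_b|<u_b\}\,\mathrm{KL}(q_{y,M}\|\bar q_{b,M})\big].$$
Here $y$ ranges over the request nodes of $b$.

**Step 3: reading from the top.** The *reference run* is the expert run started with empty hands. Let $r(y)$ be the vector of the numbers of cards it has read on reaching $y$. Let $t$ be independent and uniform on $\prod_b\{0,\dots,u_b\}$. For every function $f$,
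$$\begin{aligned}&\mathbb E\big[\mathbf 1\{\text{the expert reaches }y\}\,f(M,\text{next card of }b)\big]\\&\qquad=\mathbb E\big[\mathbf 1\{\text{the reference run reaches }y,\ r(y)\le t\}\,f(M^t,c_{b,t_b+1})\big],\end{aligned}\tag{6}$$
where $c_{b,u_b+1}$ is a dummy symbol.

To see this, fix the initial hand sizes $U$ and a vector $r$ with $U_{b'}+r_{b'}\le u_{b'}$ for all $b'$. In each deck $b'$, exchange the first $U_{b'}$ cards with the following $r_{b'}$ cards. This preserves the joint law, the hands $M^{U+r}$ and all later cards. Since $\pi$ ignores the hands, it turns the event that the expert reaches $y$ after reading $r$ cards into the same event for the reference run. Summing over $U$ and $r$, with $t=U+r$, gives (6).

**Step 4: bounding $e_b$.** Fix a deck $b$ of factor $i$, and write $u=u_b$. Let $E_{y,r}$ be the event that the reference run reaches $y$ with $r_b(y)=r$ and with $r_{b'}(y)\le t_{b'}$ for all $b'\ne b$. Put $\omega_r=\sum_y\Pr(E_{y,r})$. This is the probability that an $(r+1)$-th request to $b$ is made while the other constraints hold, so it is nonincreasing in $r$.

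Let $\mathsf n_b$ be the expected number of requests that the expert makes to $b$. By (6) and Chebyshev's sum inequality,
$$\mathsf n_b=\sum_{r=0}^u\omega_r\frac{u+1-r}{u+1}\ge\frac12\sum_{r=0}^u\omega_r,\qquad \Pr(\text{overflow at }b)\le\frac{\sum_r\omega_r}{u+1}\le\frac{8\mathsf n_b}{N_b}.\tag{7}$$

By (6), $q_{y,M}$ is a mixture over $r\le t_b$ of the laws of $c_{b,t_b+1}$ given $M^t=M$ and $E_{y,r}$. We use convexity of KL, and then apply Lemma C.1 for each fixed $(t_{b'})_{b'\ne b}$. In the lemma, $\Omega$ consists of $W$, $\pi$, the other decks and all the other randomness of the reference run, and $Z$ consists of the hands $M^t_{b'}$ for $b'\ne b$. Writing $P_{y,r}$ for the probability of $E_{y,r}$ given $(t_{b'})_{b'\ne b}$, we get
$$e_b\le\frac{2+\log u}{u+1}\;\mathbb E\sum_y\sum_{r<u}P_{y,r}\log\frac{u+1}{P_{y,r}} .$$
Use $P\log(1/P)\le\ell P+e^{-\ell}$ with $\ell=2L+\iota$, and recall that $\kappa_i=L+\iota$. Together with (7), this gives
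$$e_b\le\frac{16\iota\kappa_i\mathsf n_b}{N_b}+\iota e^{-2L-\iota}\cdot\#\{\text{request nodes of }b\}.$$
The last terms sum over $b$ to at most $\iota XTe^{-\iota}\le1/T\le\eta^2/12$.

**Step 5: conclusion.** In the expert run, $\mathcal V'=\mathcal V-\Pr(\text{abort})+2\Pr(\text{overflow})$. Averaged over the prior, $\Pr(\text{abort})\ge\sum_b\beta_b\mathsf n_b$. Blocks with $\beta_b=1$ never overflow. So (5) and (7) give
$$\mathbb E\big[\mathcal V'(\pi,W)-\mathcal V(\sigma,W)\big]\le10\eta+\sum_{b:\,\beta_b<1}\mathsf n_b\Big(\frac{192\iota\kappa_i}{\eta N_b}+\frac{16}{N_b}-\beta_b\Big)\le10\eta.\qquad∎$$

## D Proof of Theorem 2

We first bound the loss of $\sigma_k$ in the replay game, and then transfer the bound to the live game.

### D.1 Optimism in the Replay Game

**Lemma D.1.** *On the event of Lemma B.1, $\mathrm{Rep}(\psi)\le9\,\mathrm{Rep}(\phi)+28\eta K$.*

*Proof.* Fix an episode and any strategy. We follow the potential $\pm v-\eta v^2$ through the replay game. An action with gap $g$ changes it by at most $(\mp1+2\eta)g$. The coins do not increase it in expectation.

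Given the past, an answer from $b$ is drawn either from $\hat p_b$ or uniformly from the unrevealed entries of $b$. If this law is $\epsilon_b$-accurate for $\xi_y$, Lemma A.1(a) bounds the expected change by $3\epsilon_b/\eta$. This is at most $\beta_b$, because only blocks with $\beta_b<1$ answer. These terms therefore total at most $\Pr(\text{abort})$.

By Lemma B.1(b,c), answers with an inaccurate law contribute at most $2nH/(XT)\le\eta$. Hence, for both signs,
$$\pm\,\mathbb E[v_{\rm end}-v_0]\le(\mp1+2\eta)\,\mathbb EG+\Pr(\text{abort})+2\eta.\tag{8}$$

Apply (8) with the lower sign to $\pi^*$, for which $G=0$. Using $\tilde R\ge\bar R$ and then Theorem 1,
$$v_0\le\mathcal V'(\pi^*,W)+2\eta\le\mathcal V(\sigma_k,W)+12\eta .$$
Under $\sigma_k$, the payoff rule gives $\mathcal V(\sigma_k,W)\le\mathbb Ev_{\rm end}+3\,\mathbb E\phi-\Pr(\text{overflow})$. So (8) with the upper sign yields
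$$\tfrac12\,\mathbb EG+\Pr(\text{overflow})\le4\,\mathbb E\phi+14\eta .$$
Finally, $\mathbb E\psi\le\mathbb EG+\Pr(\text{overflow})+\mathbb E\phi$. Summing over $k$ proves the lemma. ∎

### D.2 From Replay to Live Play

Let $\mathcal R$ and $\mathcal T$ be disjoint random subsets of a finite set. Independently of the other elements, each element lies in $\mathcal R$ with probability $1/2$ and in $\mathcal T$ with probability $\gamma=1/(9\iota)$. Put $\nu=1/(2XT)$.

**Lemma D.2.** *If $0\le f(\mathcal R)\le2K$, then $\big\|\mathbb E[f(\mathcal R)\mid\mathcal T]\big\|_2\le2(\mathbb Ef+\nu)$.*

*Proof.* Let $p=1+1/\iota$. We first show that $\|\mathbb E[f\mid\mathcal T]\|_2\le\|f\|_p$ for all $f\ge0$. Since $p\le2$, this inequality tensorizes by Minkowski's inequality, so it suffices to treat one element.

Normalize so that $f=1\pm z$ with $|z|\le1$. Then
$$\|\mathbb E[f\mid\mathcal T]\|_2^2=1+\frac{\gamma z^2}{1-\gamma}\le1+\frac{z^2}{4\iota}\le\mathbb Ef^p\le\|f\|_p^2 .$$
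The second inequality holds because $t^p$ has second derivative at least $1/(2\iota)$ on $(0,2]$.

To finish, note that $\mathbb Ef^p\le(2K)^{1/\iota}(\mathbb Ef+\nu)$. Hence $\|f\|_p\le(2K/\nu)^{1/\iota}(\mathbb Ef+\nu)\le2(\mathbb Ef+\nu)$. ∎

We first compare the two games when no block is replayed too often. Let $\lambda=(\lambda_b)$ have an entry in $[0,1]$ for each transition block. Modify both games so that, just before each answer from $b$, the game is *cut* with probability $\lambda_b$, which ends it. The strategies are unchanged. Write $\mathrm{Live}_\lambda$ and $\mathrm{Rep}_\lambda$ for the resulting sums, and put
$$\mathrm{load}_b(\lambda)=\mathrm{Rep}_\lambda(\text{number of answers from }b),\qquad \mathcal B=C_1\iota^4\Big(X+\sum_{i\notin I}X_i^P|\mathcal S_i|\Big),$$
where $C_1$ is a large absolute constant. Call $\lambda$ a *grid vector* if its entries are multiples of $1/(2\iota XT)$.

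**Lemma D.3.** *With probability at least $1-\delta/2$, the following holds for every grid vector $\lambda$ and each $f\in\{\mathbf 1_{\rm cut},\ \phi\mathbf 1_{\rm no\ cut},\ \psi\mathbf 1_{\rm no\ cut}\}$. If Lemma B.1(b) holds and $\mathrm{load}_b(\lambda)\le4\iota N_b$ for all $b$, then*
$$\mathrm{Rep}_\lambda(f)\le2\,\mathrm{Live}_\lambda(f)+2\mathcal B,\qquad\mathrm{Live}_\lambda(f)\le2\,\mathrm{Rep}_\lambda(f)+2\mathcal B .$$

*Proof.* Condition on all tapes except those of the factors in $I$. The entries $W_j$ of the deck blocks remain independent.

A *schedule* specifies, for each block, the episode in which it is completed, if any. A schedule determines the rules of all $K$ games and the strategies $\sigma_k$, with no further reference to $W$. There are at most $e^{X\iota^2}$ schedules and at most $e^{X\iota^2}$ grid vectors. We may therefore fix a schedule, $\lambda$, $f$ and a sign, provided that the failure probability is at most $e^{-\ell}$ with $\ell=3X\iota^2$.

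**Step 1: a potential.** For a history of one game, let $Q\in[0,1]$ be the expected value of $f$ when the game is continued live. It depends on $W$ only through the values in that history. Put $Y=\pm Q-Q^2/2$. Just after the deal, $Q$ has mean equal to the live expectation of $f$. At the end, $Q=f$. The two claimed inequalities thus follow from
$$\mathrm{Rep}_\lambda(Y_{\rm end}-Y_0)\le\mathcal B\tag{9}$$
for the two signs.

Moves other than answers have the same law in both games, so they do not increase $Y$ in expectation. An answer from $b$ changes $Y$ by $a\xi-\xi^2/2$, where $a=\pm1-Q$ and $\xi$ is the change in $Q$. We have $|a|\le2$, $|\xi|\le1$ and $p_b\xi=0$.

For a non-deck block, Lemmas A.1 and B.1(b) bound the expected change by $48\iota|\mathcal S_i|/N_b$. By the load assumption, such answers contribute at most $192\,\iota^3\sum_{i\notin I}X_i^P|\mathcal S_i|$ to (9).

For a deck block, write the change as $\zeta-\chi/4$, where
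$$\chi=\xi^2+p_b\xi^2,\qquad\zeta=a\xi-\tfrac14(\xi^2-p_b\xi^2).$$
Then $p_b\zeta=0$ and $0\le\chi\le2$. Also $|\zeta|\le\frac94|\xi|+\frac14\sqrt{p_b\xi^2}$, so $\zeta^2\le\frac{82}{16}\chi$. Since $p_b\chi\le2\chi$ pointwise,
$$\zeta^2+p_b\zeta^2\le16\chi.\tag{10}$$

**Step 2: dealing from a random half.** Take $(\mathcal R,\mathcal T)$ as above, on the set of all entries of deck blocks. This set has at most $1/\nu$ elements. Call $\mathcal R$ *ample* if it contains at least $u_b$ entries of each deck block $b$. By Hoeffding's inequality, this has probability $p_0\ge1-X\iota e^{-\iota/2}\ge1/2$. By symmetry, drawing an ample $\mathcal R$ and then drawing the decks from within $\mathcal R$ gives the decks their correct law.

For an ample $\mathcal R\ni j$, run the $K$ replay games with decks drawn from $\mathcal R$. Let $\mathsf f_j(\mathcal R)$, $\mathsf z_j(\mathcal R)$ and $\mathsf g_j(\mathcal R)$ be the expected sums of $1$, $\zeta$ and $\chi$ over those answers that use entry $j$. Set all three to zero if $\mathcal R$ is not ample.

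Each of these is a weighted sum over the histories after which $j$ is the next answer. The weights, and the functions $\zeta$ and $\chi$, depend only on entries in $\mathcal R\setminus\{j\}$. The entry $W_j$ appears only as the argument of $\zeta$ and $\chi$.

Put $\bar{\mathsf z}_j=\mathbb E_{\mathcal R}\,\mathsf z_j(\mathcal R\cup\{j\})$ and $\mathsf z_j^{\mathcal T}=\mathbb E_{\mathcal R}[\mathsf z_j(\mathcal R\cup\{j\})\mid\mathcal T]$, and define the same quantities for $\mathsf f$ and $\mathsf g$. The contribution of the deck answers to (9) is
$$\frac1{2p_0}\sum_j\big(\bar{\mathsf z}_j-\bar{\mathsf g}_j/4\big).\tag{11}$$

**Step 3: concentration.** Fix $\mathcal T$ and the entries outside $\mathcal T$. Since $\mathcal R$ avoids $\mathcal T$, for $j\in\mathcal T$ the variable $\mathsf z_j^{\mathcal T}$ is a function of $W_j$ alone, with mean zero. These variables are therefore independent. By Cauchy–Schwarz and (10),
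$$(\mathsf z_j^{\mathcal T})^2+\mathbb E_{W_j}(\mathsf z_j^{\mathcal T})^2\le16\,\mathsf f_j^{\mathcal T}\mathsf g_j^{\mathcal T}.$$
Every bounded mean-zero $Z$ satisfies $\mathbb E\exp(Z-\frac12Z^2-\frac12\mathbb EZ^2)\le1$, because $e^{z-z^2/2}\le1+z+z^2/2$. So for $\theta>0$,
$$\mathbb E_W\exp\sum_{j\in\mathcal T}\big(\theta\mathsf z_j^{\mathcal T}-8\theta^2\mathsf f_j^{\mathcal T}\mathsf g_j^{\mathcal T}\big)\le1 .$$

Average over $\mathcal T$, and move this average inside the exponential by Jensen's inequality. The $j$-th summand depends on $\mathcal T$ only through $\mathcal T\setminus\{j\}$. Markov's inequality then gives, with probability at least $1-e^{-\ell}$ over $W$,
$$\sum_j\bar{\mathsf z}_j\le8\theta\sum_j\mathbb E_{\mathcal T}\big[\mathsf f_j^{\mathcal T}\mathsf g_j^{\mathcal T}\big]+\frac\ell{\gamma\theta}.\tag{12}$$

**Step 4: using the load.** In the replay game, each answer from a deck block $b$ is uniform on at least $3N_b/4$ entries, given the past. For an entry $j$ of $b$, the load assumption thus gives
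$$\bar{\mathsf f}_j\le2\cdot\frac4{3N_b}\,\mathrm{load}_b(\lambda)\le11\iota .$$
An entry is used at most once per game, so $\mathsf f_j,\mathsf g_j\le2K$. Cauchy–Schwarz and Lemma D.2 give $\mathbb E_{\mathcal T}[\mathsf f_j^{\mathcal T}\mathsf g_j^{\mathcal T}]\le48\iota(\bar{\mathsf g}_j+\nu)$.

Take $\theta=1/(1536\iota)$ in (12). Then (11) is at most $1+C\iota^2\ell\le C\iota^4X$. This proves (9). ∎

Lemma B.1(d) controls the use of each block only in the live game. We now choose $\lambda$ so that the replay loads are small as well, while cuts remain rare.

**Lemma D.4.** *On the events of Lemmas B.1 and D.3,*
$$\mathrm{Rep}(\phi)\le2\,\mathrm{Live}(\phi)+C\mathcal B,\qquad\mathrm{Live}(\psi)\le2\,\mathrm{Rep}(\psi)+C\mathcal B .$$

*Proof.* Consider the continuous map that replaces each $\lambda_b$ by $\lambda_b+\mathrm{load}_b(\lambda)-4\iota N_b$, clipped to $[0,1]$. By Brouwer's theorem, it has a fixed point $\lambda$. No coordinate equals $1$, because $\lambda_b=1$ forces $\mathrm{load}_b=0$. Hence $\mathrm{load}_b(\lambda)\le4\iota N_b$ for all $b$, with equality whenever $\lambda_b>0$. With $P=\sum_b\iota N_b\lambda_b$, it follows that
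$$\mathrm{Rep}_\lambda(\mathbf 1_{\rm cut})\ge\sum_b\lambda_b\,\mathrm{load}_b(\lambda)=4P .$$

Round $\lambda$ up to a grid vector $\lambda'$. By coupling the cut coins, this can only lower the loads and raise the probability of a cut. Since $\sum_bN_b\le2XT$, Lemma B.1(d) gives $\mathrm{Live}_{\lambda'}(\mathbf 1_{\rm cut})\le P+1$. By Lemma D.3,
$$4P\le\mathrm{Rep}_{\lambda'}(\mathbf 1_{\rm cut})\le2(P+1)+2\mathcal B .$$
So $P\le1+\mathcal B$, and in both games the cut probabilities sum to at most $C\mathcal B$. Apply Lemma D.3 to $\phi\mathbf 1_{\rm no\ cut}$ and $\psi\mathbf 1_{\rm no\ cut}$, and add these probabilities back. ∎

### D.3 Proof of Theorem 2

Run episode $k$ with the stopping coins only, and let $G^\infty$ be the total gap up to the stop. The sum of $v$ and the accumulated gap is a martingale, and the stopping step is uniform. Therefore
$$\mathbb E[G^\infty\mid\text{past}]=\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big)/H .$$
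The same martingale shows that, from any history, the expected future gap is at most $1$.

Consider the first moment at which the live game aborts, overflows, or has accumulated gap greater than $1$. If there is no such moment, then $G^\infty=\psi$. Otherwise $\psi=1$, the gap accumulated by then is at most $2$, and the expected remainder is at most $1$. Hence $\mathrm{Reg}(K)\le3H\,\mathrm{Live}(\psi)$.

By Lemmas D.4, D.1 and B.1(e), with probability at least $1-\delta$,
$$\mathrm{Live}(\psi)\le C\big(\mathrm{Rep}(\phi)+\eta K+\mathcal B\big)\le C\big(\mathrm{Live}(\phi)+\eta K+\mathcal B\big)\le C\big(\eta K+\rho/H+\mathcal B\big).$$
Since $\eta HK=\iota\sqrt{HTD}$, this is (1).

For $I=I_0$, we have $\sum_iX_i^P+\sum_{i\notin I}X_i^P|\mathcal S_i|\le2D$. Also $\iota HD=\eta\sqrt{HTD}\le\sqrt{HTD}$. This gives (2).

The assumption that the initial states are fixed in advance was used only in the union bound over schedules in Lemma D.3. When $I=\emptyset$, there are no deck answers, and (9) follows from Lemma B.1(b) and the load assumption without that union bound. ∎

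## E Proof of Theorem 3

The instance contains $\Omega(nJ)$ independent prediction problems, each of dimension $\Omega(\min\{\Gamma,n\})$. Every episode reveals one sample from one of them.

Let $n_0$ be the largest power of two not exceeding $n/32$, and let $J_0$ be the largest power of two not exceeding $J/2$. Let $g=q^2$ be the largest square not exceeding $\min\{\Gamma/2,J/8,n/32\}$. Then $g\ge1$ and $n_0J_0g\ge c\,nJ\min\{\Gamma,n\}$. Put $h_1=3+\log_2n_0$.

**The instance.** An action is a vector of $g$ bits $(a_l)_{l\in\mathbb Z_q^2}$. The state has the following components. All but the sources evolve deterministically.

- *Context.* There are $n_0$ flag bits, and $\log_2J_0$ bits encoding a value $z$. All become $0$ after one step.
- *Clock.* There are $h_1$ bits. The first becomes $0$, and each other bit copies its predecessor.
- *Memory.* There are $g$ bits. Bit $l$ copies $a_l$ if the first clock bit is on, and otherwise keeps its value.
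- *Sources.* There are $n_0$ components with values in $\mathbb Z_q\times\mathbb Z_q\times\mathbb Z_2$. Source $i$ is drawn from an unknown law $p_{i,z}$ if flag $i$ is on, and becomes zero otherwise.
- *Sum trees.* There are three complete binary trees, each with $n_0$ leaves. Leaf $i$ of tree $j$ copies coordinate $j$ of source $i$. Each internal node becomes the modular sum of its two children.
- *Tests.* There are $g$ bits. Test $l$ becomes $1$ exactly when the last clock bit is on, the first two roots equal $l$, and the third root equals memory bit $l$.
- *Output.* A complete binary OR-tree has the tests as its leaves, padded with zeros. A latch bit becomes the OR of itself and the root of this tree. The reward equals the latch.

The number of components is at most $8n_0+5g+\log_2J_0+h_1+1\le n$. Each takes at most $2g\le\Gamma$ values. Each scope takes at most $\max\{2J_0,8g\}\le J$ values, and $A=2^g$. So the instance belongs to $\mathcal M(n,J,\Gamma,H)$.

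The initial state with context $(i,z)$ has flag $i$ on, the first clock bit on, the context bits equal to $z$, and everything else zero. The episodes cycle through the $n_0J_0$ contexts.

In such an episode, the memory stores the first action $a$, and a single sample $(l,e)\sim p_{i,z}$ appears at step 2. It reaches the three roots at step $h_1$, which is the only step at which the last clock bit is on. If $a_l=e$, the latch is on from step
$$h_1+2+\lceil\log_2g\rceil\le2\log_2n\le H/2$$
onward. Otherwise it stays off. The return is therefore $H'\,\mathbf 1\{a_l=e\}$ for a fixed $H'\ge H/2$.

**The prior.** Draw independent uniform bits $\vartheta_{i,z,l}$. Under $p_{i,z}$, let $l$ be uniform, and let $e=\vartheta_{i,z,l}$ with probability $\frac12+\Delta$, where
$$\Delta=\tfrac18\min\big\{1,\sqrt{gn_0J_0/K}\big\}.$$
The expected regret of an episode with context $(i,z)$ is
$$\frac{2\Delta H'}g\sum_l\Pr(a_l\ne\vartheta_{i,z,l}).$$

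Before this episode, the learner has seen at most $K/(n_0J_0)$ samples from $p_{i,z}$. Flipping one bit $\vartheta_{i,z,l}$ therefore changes the law of its observations by a KL divergence of at most
$$\frac K{n_0J_0}\cdot\frac{2\Delta}g\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16K\Delta^2}{gn_0J_0}\le\frac14 .$$
By Pinsker's inequality, $\Pr(a_l\ne\vartheta_{i,z,l})\ge1/4$ for every $l$. Averaged over the prior, the total regret is at least
$$\frac{T\Delta}4=\frac1{32}\min\big\{T,\sqrt{gn_0J_0HT}\big\}.$$
Some choice of $\vartheta$ attains at least this average, which proves the theorem. ∎
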